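# Almost Everywhere Convergence of Generalized K-Norm Regularization with Sobolev Kernels of Order at Most Two under Arbitrary Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove an $L^2$ maximal inequality for the regularization path of kernel least squares, with a constant independent of the input distribution. The hypothesis space is a Sobolev space of order $d/2<\tau\le2$ on a compact subset of $\mathbb R^d$. This covers the exponential kernel in two and three dimensions. Higher orders and ambient dimensions are allowed when the input set has sufficiently small intrinsic dimension. Consequently, least squares with the penalty $\lambda_m\|f\|_K^p$, $p>0$, converges almost surely at almost every input, for every distribution with a square integrable output. The parameter may be chosen from the data, provided that $\lambda_m\to0$ and $\lambda_m\ge m^{-\theta}$ with $\theta<\min\{1,p/2\}$. The main tool is a Carleson embedding theorem for vector-valued least squares problems on finite graphs.

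## 1. Introduction

Let $X\subset\mathbb R^d$ be compact, and let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be the first $m$ terms of an independent sequence with distribution $\rho$ on $X\times\mathbb R$. Write $\rho_X$ for the input distribution, $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, and $f_\rho(x)=\mathbb E(y\mid x)$. Let $K$ be a Mercer kernel with reproducing kernel Hilbert space $\mathscr H_K$, and put $\kappa=\sup_xK(x,x)$. We study

$$f_{\mathbf z,\lambda}\in\arg\min_{f\in\mathscr H_K}\ \frac1m\sum_{i=1}^m(f(x_i)-y_i)^2+\lambda\|f\|_K^p,\qquad p>0. \tag{1}$$

Learning rates for penalties of this kind were investigated in [1–3]. Wang and Nie [1] compare (1) with a stepping-stone function built from the integral operator $L_Kf=\int K(\cdot,x)f(x)\,d\rho_X(x)$. After a change of parameter, their function is

$$f_{\lambda,\alpha}=(L_K^\alpha+\lambda^\alpha I)^{-1}L_K^\alpha f_\rho,\qquad\alpha>0. \tag{2}$$

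The choice $\alpha=1$ gives the population ridge solution, denoted by $f_\lambda$.

The spectral theorem describes (2) in the mean, but the analysis also needs its values at points. Inequality (32) of [1] asserts that $\|f_{\lambda,\alpha}\|_\infty\le\|f_\rho\|_\infty$. Its derivation uses an $L^2$ operator norm in place of an $L^\infty$ operator norm, and the inequality is false in general (Remark 4). This leads to our question: what pointwise control of the regularization path is available when nothing is assumed about the distribution?

For local averaging estimates, convergence at almost every input under an arbitrary design is classical [4, 5], [6, Chapter 25]. For penalized least squares, the classical distribution-free theory concerns the $L^2$ error [6, Chapter 21]. Estimates in stronger norms assume smoothness of the target [7, 8], and the Lebesgue constant bounds of [9] assume structure of the eigenfunctions. The maximal theorem for Markov semigroups [10] requires contractivity in $L^\infty$, which is exactly what is missing here. Almost everywhere convergence of univariate spline projections is known for Lebesgue measure [11].

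We show that, for a class of multivariate Sobolev kernels, the whole path (2) is dominated by one square integrable function, uniformly over all designs. The strong universal pointwise consistency of (1) follows. To our knowledge, the literature contains neither statement for a Sobolev kernel in dimension two or three.

## 2. Main Result

**Definition 1.** Let $\tau>d/2$ and $\gamma=\tau-d/2$. We call $K$ a *Sobolev kernel of order $\tau$* if $\mathscr H_K$ consists of the restrictions to $X$ of functions in $H^\tau(\mathbb R^d)$, and $\|\cdot\|_K$ is equivalent to the smallest norm of an extension. Such a kernel is *admissible* if at least one of the following holds.

(a) $\tau\le2$.

(b) There are $D<4-2\gamma$ and $C>0$ such that, for all $0<r<R$, the part of $X$ in any ball of radius $R$ can be covered by $C(R/r)^D$ balls of radius $r$.

The Matérn kernel of smoothness $\gamma$ is a Sobolev kernel of order $\gamma+d/2$ [13]. Thus (a) covers $0<\gamma\le1$ on every compact set in the plane, and $0<\gamma\le1/2$ on every compact set in $\mathbb R^3$. In both dimensions this includes the kernel $e^{-|x-x'|}$ and the space $H^2$. Condition (b) covers, for example, $\gamma<1$ on a compact smooth surface in any ambient dimension. If $\tau<2$, then (b) holds with $D=d$.

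**Theorem 2.** *Let $K$ be admissible and $\alpha>0$. There is a constant $C$, depending only on $X$, $K$ and $\alpha$, such that for every probability measure $\rho_X$ on $X$ and every $f_\rho\in L^2_{\rho_X}$,*

$$\Big\|\sup_{\lambda>0}|f_{\lambda,\alpha}|\Big\|_\rho\le C\|f_\rho\|_\rho. \tag{3}$$

*Moreover, $f_{\lambda,\alpha}(x)\to f_\rho(x)$ as $\lambda\to0$, for $\rho_X$-almost every $x$.*

Since $\lambda\mapsto f_{\lambda,\alpha}$ is continuously differentiable in $L^2_{\rho_X}$, it has a version that is locally absolutely continuous in $\lambda$ for almost every $x$. This version is used in (3).

**Theorem 3.** *Let $K$ be admissible, $p>0$ and $0<\theta<\min\{1,p/2\}$. Let $\rho$ be any distribution with $\mathbb Ey^2<\infty$. Suppose that the parameters $\lambda_m$, which may depend on the data, almost surely satisfy $\lambda_m\to0$ and $\lambda_m\ge m^{-\theta}$ for all large $m$. Then, with probability one, every choice of minimizers in (1) satisfies*

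$$\lim_{m\to\infty}f_{\mathbf z,\lambda_m}(x)=f_\rho(x)\qquad\text{for }\rho_X\text{-almost every }x. \tag{4}$$

No density, source condition or projection operator is needed. For $p=2$, the theorem includes the usual choice $\lambda_m=m^{-2\tau/(2\tau+d)}$, as well as cross-validation over any subset of $[m^{-\theta},1/\log m]$.

*Remark 4.* There is no analogue of (3) in the uniform norm. Take $X=[-1,1]^d$ and $3/2<\tau\le2$. Let $\rho_X$ be uniform on the two slices where the first coordinate equals $\pm h$, and let $f_\rho=\pm1$ there. A linear function of norm at most $C_0/h$ fits $f_\rho$ exactly. For $\lambda=h^2/(4C_0^2)$, this gives $\|f_\lambda-f_\rho\|_\rho\le1/2$ and $\|f_\lambda\|_K\le C_0/h$.

Let $U(s)$ be the mean of $f_\lambda$ over the slice at $s$. Then $U(h)-U(-h)\ge1$, and the one-dimensional Sobolev embedding bounds a Hölder norm of $U'$ by $C/h$. Hence $U'\ge1/(4h)$ on an interval whose length does not depend on $h$. Therefore $\sup_X|f_\lambda|\ge c/h$.

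## 3. Error Decomposition

Define operators and a ridge estimate on $\mathscr H_K$ by

$$\Sigma g=\mathbb E\,g(x)K_x,\qquad\Sigma_mg=\frac1m\sum_{i=1}^mg(x_i)K_{x_i},\qquad\hat f_{m,t}=(\Sigma_m+t)^{-1}\frac1m\sum_{i=1}^my_iK_{x_i}.$$

Then $f_t=(\Sigma+t)^{-1}\mathbb E\,yK_x$. Minimizers in (1) exist, because the problem reduces to the span of the $K_{x_i}$. The objective is differentiable away from zero, so a nonzero minimizer satisfies

$$f_{\mathbf z,\lambda}=\hat f_{m,t},\qquad t=\frac p2\,\lambda\,\|f_{\mathbf z,\lambda}\|_K^{p-2}. \tag{5}$$

This remains true in the nonconvex case $p<1$. Whenever $m^{-\vartheta}\le t\le1$ for some fixed $\vartheta<1$, we obtain

$$|f_{\mathbf z,\lambda}(x)-f_\rho(x)|\le\mathscr S_m(x)+|f_t(x)-f_\rho(x)|,\qquad\mathscr S_m=\sup_{m^{-\vartheta}\le t\le1}|\hat f_{m,t}-f_t|. \tag{6}$$

The sample error $\mathscr S_m$ is treated in Section 6. Most of the work concerns the second term, the regularization error.

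We shall write $f_t(x)$ as a local average of $f_\rho$, plus a gradient of $f_t$ applied to a small displacement, plus a square summable remainder. Doob's inequality controls the average. The gradient can be very large, as Remark 4 shows, and its components can be determined by data at very different scales. The next section provides the estimate needed for this term.

## 4. An Embedding Theorem on Graphs

In this section, constants depend only on $d$. Let $T$ be the vertex set of a finite connected graph. A *field* is a map $Z:T\to\mathbb R^d$. Given positive edge weights $c(e)$, put

$$\mathcal D[Z]=\sum_ec(e)|\partial_eZ|^2,$$

where $\partial_eZ$ is the difference of the values at the two ends of $e$. We use the same notation for scalar functions. Quadratic forms are identified with symmetric operators, so that $A[Z]=\langle AZ,Z\rangle$. In particular, $b[Z]=\sum_vb_v|Z_v|^2$ for a scalar function $b\ge0$.

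For $n=0,\dots,N$, let $\mathcal D_n$ have edge weights $c_n$, with $c_{n+1}\le c_n/2$. Take finitely many observations $(v_i,\delta_i,\eta_i)\in T\times\mathbb R^d\times\mathbb R$, and weights $\omega_{i,n}\ge0$ that are nonincreasing in $n$. Set

$$\mathcal L_n(G)=\sum_i\omega_{i,n}(\delta_i\cdot G_{v_i}-\eta_i)^2+\mathcal D_n[G]. \tag{7}$$

Let $\mathcal Q_n$ be the quadratic part of $\mathcal L_n$. We assume that it is positive definite, and write $G_n$ for the minimizer of $\mathcal L_n$.

**Theorem 5.** *Let $(t_j,w_j,\xi_j)$ be a finite family in $\{0,\dots,N\}\times T\times\mathbb R^d$. Suppose that*

$$\sum_{j:\,t_j\ge n}(\xi_j\cdot Z_{w_j})^2\le\mathcal Q_n[Z]\qquad\text{for all }n\text{ and all fields }Z. \tag{8}$$

*Then*

$$\sum_j\big(\xi_j\cdot G_{t_j}(w_j)\big)^2\le C_d\,\mathcal L_0(0). \tag{9}$$

We first prove two lemmas concerning a single value of $n$. Operators act on matrix fields column by column, and $\|\cdot\|$ denotes the operator norm of a matrix.

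**Lemma 6.** *Let $A=\mathcal D+W+b$ be positive definite, where $W$ acts at each vertex by a positive semidefinite matrix and $b\ge0$ is scalar. Let $F$ be a field of $d\times d$ matrices with $\|F_v\|\le1$, and put $Y=A^{-1}(bF)$. Then $\|Y_v\|\le1$ for all $v$. For every column $y$ of $Y$, every scalar function $\psi$ and every field $G$,*

$$A[\psi y]\le\mathcal D[\psi]+b[\psi], \tag{10}$$

$$A\big[A^{-1}(bFG)-YG\big]\le9d\,\mathcal D[G]. \tag{11}$$

*Proof.* For a unit vector $a$, the field $Ya$ is the unique minimizer of $\mathcal D[Z]+W[Z]+b[Z-Fa]$. The radial retraction onto the unit ball is $1$-Lipschitz, fixes each $F_va$, and multiplies each vector by a scalar in $[0,1]$. It therefore increases none of the three terms. Uniqueness gives $|Y_va|\le1$.

Expanding the contribution of each edge yields

$$A[\psi y]=\langle Ay,\psi^2y\rangle+\sum_{e=\{v,v'\}}c(e)(\partial_e\psi)^2\,y_v\cdot y_{v'}.$$

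Since $|(Ay)_v|\le b_v$ and $|y_v|\le1$, this proves (10).

Let a bar denote the mean over the two ends of an edge. We have $\bar\psi\,\partial_ey=\partial_e(\psi y)-\bar y\,\partial_e\psi$. Take $\psi=|Z|$, and use (10) together with $\mathcal D[|Z|]\le\mathcal D[Z]$. This gives

$$\sum_ec(e)|\bar Z|^2|\partial_ey|^2\le4A[Z]. \tag{12}$$

Put $V=A^{-1}(bFG)-YG$. Let $y^k$ be the columns of $Y$ and $G^k$ the coordinates of $G$. The terms containing $W+b$ cancel in $AV=(AY)G-A(YG)$, and the product rule gives

$$\langle AV,Z\rangle=\sum_{k=1}^d\sum_ec(e)\,\partial_eG^k\,\big(\partial_ey^k\cdot\bar Z-\bar y^k\cdot\partial_eZ\big).$$

By (12), this is at most $3\,(d\,\mathcal D[G]\,A[Z])^{1/2}$. Taking $Z=V$ proves (11). □

From now on in this section, $\varepsilon=1/(96d)$.

**Lemma 7.** *Let $\mathcal Q=\mathcal D+W$ be positive definite, with $W$ as above. Let $b\ge0$, and let $\Pi$ be an orthogonal projection of $\mathbb R^d$ such that*

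$$b[\Pi Z]\le2\mathcal Q[Z]+\varepsilon b[Z]\qquad\text{for all }Z. \tag{13}$$

*Put $S=(\mathcal Q+\varepsilon b)^{-1}\mathcal Q$. There is a matrix field $B$ with $\|B_v\|\le1$ and $\|\Pi B_v\|\le1/4$ such that*

$$b[G-SG-BG]\le C\big(\mathcal D[G]+\mathcal D[SG]\big)\qquad\text{for all }G. \tag{14}$$

*Proof.* We may assume $b\ne0$. Put $A=\mathcal Q+\varepsilon b$ and $Y=A^{-1}(\varepsilon bI)$. Let $b'$ equal $b$ at the vertices where $\|\Pi Y_v\|\le1/4$, and zero elsewhere. Apply (13) and (10) to $\psi y$ for each column $y$ of $Y$, and add. We obtain

$$\tfrac1{16}\big(b[\psi]-b'[\psi]\big)\le2d\,\mathcal D[\psi]+3d\varepsilon\,b[\psi].$$

By the choice of $\varepsilon$,

$$b[\psi]\le64d\,A'[\psi],\qquad\text{where }A'=\mathcal D+b'. \tag{15}$$

Taking $\psi=1$ shows that $b'\ne0$. Since the graph is connected, $A'$ is positive definite.

Put $R=(A')^{-1}b'$ and $B=RY$. Only the values of $Y$ on the support of $b'$ matter, and $\Pi B=R(\Pi Y)$. Both norm bounds therefore follow from Lemma 6, applied to $A'$.

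Let $U=G-SG=A^{-1}(\varepsilon bG)$. Then

$$U-BG=(U-RU)+R(U-YG)+\big(R(YG)-BG\big).$$

We estimate the three terms in the form $A'$. Since $U-RU=(A')^{-1}\mathcal DU$ and $A'\ge\mathcal D$, the first contributes at most $\mathcal D[U]$. Since $A'\ge b'$, the second contributes at most $b'[U-YG]$, which is at most $9d\varepsilon^{-1}\mathcal D[G]$ by (11) for $A$. The third contributes at most $9d\,\mathcal D[G]$ by (11) for $A'$. Applying (15) to each coordinate proves (14). □

*Proof of Theorem 5.* We prove the following statement by downward induction on $r=d,\dots,1$. If $\beta_j\ge0$, the $\Pi_j$ are orthogonal projections of rank $r$, and

$$\sum_{t_j\ge n}\beta_j|\Pi_jZ_{w_j}|^2\le\mathcal Q_n[Z]\qquad\text{for all }n,Z, \tag{16}$$

then $\sum_j\beta_j|\Pi_jG_{t_j}(w_j)|^2\le C\mathcal L_0(0)$. The case $r=1$ is the theorem.

After splitting the family into boundedly many parts, we may assume that $\|\Pi_j-\Pi\|^2\le\varepsilon/2$ for one projection $\Pi$. Let $b_n(v)$ be the sum of the $\beta_j$ with $t_j\ge n$ and $w_j=v$. Then (16) implies (13) for $\mathcal Q_n$ and $b_n$. Lemma 7 supplies $S_n$ and $B_n$. The matrices $E_j=\Pi_jB_{t_j}(w_j)$ satisfy $\|E_j\|\le1/2$ and do not depend on the values $\eta_i$.

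We claim that

$$\sum_{t_j\ge n}\beta_j\big|(\Pi_j-E_j)G_{t_j}(w_j)\big|^2\le C\mathcal L_n(0). \tag{17}$$

We prove this in the more general situation where $\mathcal D_k[G]$ in (7) is replaced, for every $k$, by $\mathcal D_k[G-Z]$ with a fixed field $Z$. This does not change $\mathcal Q_k$.

Let $J_k$ be the minimum of $\mathcal L_k+\varepsilon b_k$, and put $J_{N+1}=0$ and $b_{N+1}=0$. The minimum is attained at $S_kG_k$. Using that field as a competitor at step $k+1$ gives

$$J_k-J_{k+1}\ge\varepsilon(b_k-b_{k+1})[S_kG_k]+\tfrac12\mathcal D_k[S_kG_k-Z]. \tag{18}$$

The sum over $k\ge n$ is at most $J_n\le\mathcal L_n(0)$. The same argument without $b_k$ gives $\sum_{k\ge n}\mathcal D_k[G_k-Z]\le2\mathcal L_n(0)$. Also $\sum_{k\ge n}\mathcal D_k[Z]\le2\mathcal L_n(0)$. By (14), the terms of (17) with $t_j=k$ add up to at most

$$2(b_k-b_{k+1})[S_kG_k]+C\big(\mathcal D_k[G_k]+\mathcal D_k[S_kG_k]\big).$$

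Summing over $k$ proves (17).

Now choose $\eta_i=\delta_i\cdot Z_{v_i}$ in this general version. Then $G_k=Z$ for all $k$, and $\mathcal L_n(0)=\mathcal Q_n[Z]$. Together, (16) and (17) show that $E'_j=E_j(I-\Pi_j)$ satisfies

$$\sum_{t_j\ge n}\beta_j|E'_jZ_{w_j}|^2\le C\mathcal Q_n[Z]. \tag{19}$$

Return to the original problem. Since $\|E_j\|\le1/2$, every vector $g$ satisfies

$$|\Pi_jg|\le2|(\Pi_j-E_j)g|+2|E'_jg|. \tag{20}$$

The first term is controlled by (17). If $r=d$, the second vanishes.

If $r<d$, each nonzero row $a$ of $E'_j$ is orthogonal to the range of $\Pi_j$ and has $|a|\le1$. Associate with it the weight $\beta_j|a|^2$ and the projection $\Pi_j+aa^{\mathsf T}/|a|^2$, at the same time $t_j$ and vertex $w_j$. These projections have rank $r+1$. By (16) and (19), the new family satisfies (16) up to a constant factor. The induction hypothesis therefore bounds $\sum_j\beta_j|E'_jG_{t_j}(w_j)|^2$ by $C\mathcal L_0(0)$, and (20) completes the induction. □

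*Remark 8.* The closest earlier result is the matrix-weighted Carleson embedding theorem of Culiuc and Treil [12], which concerns martingale averages. The idea of perturbing the weight by the remaining Carleson mass, used in (18), comes from their proof. Their argument then uses the fact that each atom carries a separate problem of bounded dimension. In (7) all vertices are coupled. Lemma 7 and the induction on rank deal with this coupling.

## 5. Regularization Error

Theorem 2 will follow from its discrete version.

**Proposition 9.** *Let $K$ be admissible, let $\mu$ be a finitely supported probability measure on $X$, and let $\lambda_n=2^{-n}$. Given $f$, let $u_n$ minimize $\|u-f\|_{L^2(\mu)}^2+\lambda_n\|u\|_K^2$. Then*

$$\Big\|\max_{0\le n\le N}|u_n|\Big\|_{L^2(\mu)}\le C\|f\|_{L^2(\mu)},$$

*where $C$ depends only on $X$ and $K$.*

The same convention on constants applies until the end of its proof. After an affine change of variables, we assume $X\subset(1,2)^d$.

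### 5.1. A tree of smooth averages

Fix an integer $q\ge\tau+2$. Let $\chi$ be the $d$-fold tensor product of the cardinal B-spline of order $q$. It takes values in $[0,1]$, is supported on $[0,q]^d$, has bounded derivatives up to order $q-1$, and is a positive polynomial on $[1,2]^d$. It satisfies

$$\chi(x)=\sum_{i\in\{0,\dots,q\}^d}a_i\,\chi(2x-i),\qquad a_i=\prod_{l=1}^d2^{1-q}\binom q{i_l}. \tag{21}$$

Consider finite words $v$ in the alphabet $\{0,\dots,q\}^d$. The empty word is $o$, and the parent of $v$ is $v^-$. Starting from $k_o=0$ and $a_o=1$, put $k_{vi}=2k_v+i$ and $a_{vi}=a_va_i$. Choose $w\in C_c^\infty(\mathbb R^d)$ equal to $1/\chi$ on $X$, and define

$$\ell_v=2^{-|v|},\quad Q_v=\ell_v(k_v+[0,q]^d),\quad\varphi_v(x)=w(x)\,a_v\,\chi(x/\ell_v-k_v),\quad c_v=a_v\ell_v^{-2\gamma}.$$

We call $|v|$ the level of $Q_v$. We have $Q_v\subset Q_{v^-}$, and $c_v$ is comparable to $c_{v^-}$. Moreover, $\varphi_o=1$ on $X$ and $\varphi_v=\sum_i\varphi_{vi}$. The coefficients in (21) sum to one over each parity class. By induction, for every cube $Q$,

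$$\sum_{v:\,Q_v=Q}a_v\le1. \tag{22}$$

Call a family of these cubes *sparse* if there are sets $E_Q\subset CQ$ with $|E_Q|\ge|Q|/C$ and $\sum_Q1_{E_Q}\le C$. The cubes of any one level form a sparse family. For a continuous function $u$, let $e_Q$ be its distance in $L^\infty(Q)$ from the affine functions.

**Lemma 10.** *(i) For $u\in H^\tau(\mathbb R^d)$ and every sparse family of cubes meeting $X$,*

$$\sum_Q\ell_Q^{-2\gamma}e_Q^2\le C\|u\|_{H^\tau}^2,$$

*where $C$ also depends on the sparseness constant.*

*(ii) For finitely many affine functions $P_v$,*

$$\Big\|\sum_v\varphi_vP_v\Big\|_{H^\tau}^2\le C\sum_vc_v\|P_v\|_{L^\infty(Q_v)}^2.$$

*Proof.* Take a smooth Littlewood–Paley decomposition $u=\sum_{i\ge0}u^i$ and put $s_i=2^{i\tau}\|u^i\|_{L^2}$. Then $\sum s_i^2\le C\|u\|_{H^\tau}^2$. The Plancherel–Pólya and Bernstein inequalities [14, Chapter 1] give

$$\sum_{Q\text{ of level }i}\Big(\sup_Q|u^i|^2+2^{-4i}\sup_Q|\nabla^2u^i|^2\Big)\le C2^{-2\gamma i}s_i^2.$$

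For a cube of level $j$, Taylor's formula gives

$$e_Q\le C4^{-j}\sup_Q\Big|\nabla^2\sum_{i\le j}u^i\Big|+\sum_{i>j}\sup_Q|u^i|. \tag{23}$$

Multiply by $2^{\gamma j}$ and take the $\ell^2$ norm over the cubes of level $j$ that meet $X$. The second term contributes at most $C\sum_{i>j}2^{-\gamma(i-j)}s_i$. Under condition (b), the first contributes at most $C\sum_{i\le j}2^{-(2-\gamma-D/2)(j-i)}s_i$. Both sequences are square summable by Young's inequality.

It remains to treat the first term when $\tau=2$. Its contribution to $\ell_Q^{-2\gamma}e_Q^2$ is at most $C|E_Q|\inf_{E_Q}(\mathcal M|\nabla^2u|)^2$, where $\mathcal M$ is the Hardy–Littlewood maximal operator. Sparseness and the $L^2$ boundedness of $\mathcal M$ finish the proof of (i).

For (ii), put $g_j=\sum_{|v|=j}\varphi_vP_v$ and $\beta_j^2=\sum_{|v|=j}c_v\|P_v\|_{L^\infty(Q_v)}^2$. By (22) and the Cauchy–Schwarz inequality,

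$$\|g_j\|_{L^2}+2^{-(q-1)j}\|g_j\|_{H^{q-1}}\le C2^{-\tau j}\beta_j.$$

The $i$th Littlewood–Paley piece of $g_j$ therefore has $H^\tau$ norm at most $C\min\{2^{\tau(i-j)},2^{-(q-1-\tau)(i-j)}\}\beta_j$. Young's inequality gives (ii). □

Put $\mu_v=\int\varphi_v\,d\mu$. Choose $J\ge1$ so large that $2^{2\gamma J}>2^N\|w\|_\infty$ and each cube of level $J$ contains at most one atom of $\mu$. Let $T$ be the tree of words with $|v|\le J$ and $\mu_v>0$. For $v\in T$, define

$$\langle g\rangle_v=\frac1{\mu_v}\int g\varphi_v\,d\mu,\qquad x_v=\langle x\rangle_v\in Q_v.$$

For $v\ne o$, put $\Delta_vg=\langle g\rangle_v-\langle g\rangle_{v^-}$ and $\delta_v=x_v-x_{v^-}$.

Draw $x$ from $\mu$, and then draw a leaf $v$ with probability $\varphi_v(x)$. In this section, $\mathbb E$ refers to this experiment, and *the path* is the path from $o$ to the chosen leaf. The path visits $v$ with probability $\mu_v$. Along it, $\langle g\rangle_v$ is a martingale ending at $g(x)$. In particular, the maximum $f^*$ of $|\langle f\rangle_v|$ along the path satisfies

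$$\mathbb E(f^*)^2\le4\|f\|_{L^2(\mu)}^2,\qquad\text{and}\qquad\sum_{v\ne o}\mu_v(\Delta_vf)^2\le\|f\|_{L^2(\mu)}^2. \tag{24}$$

### 5.2. A least squares problem for the gradient

Fix $n$ and write $\lambda=\lambda_n$. We use three notions, each depending on $n$.

- A word $v$ is *heavy* if $\mu_v\ge\lambda c_v$, and *light* otherwise.
- It is *full* if all its children and grandchildren, among all words, are heavy.
- It is *void* if $\|w\|_\infty\mu(Q_v)<\lambda\ell_v^{-2\gamma}$.

The root is heavy. Void words are light, their descendants are void, and all words of length at least $J$ are void. The last two notions are needed because, for $\tau=2$, Lemma 10(i) cannot be summed over all cubes.

Let $\tilde c_v=\lambda c_v$ if $v$ is within distance three of a vertex of $T$ that is not full. Otherwise let $\tilde c_v=\lambda c_v/J$. Put $\omega_v=\min\{\mu_v,\tilde c_v\}$. The parent of a light vertex is not full, so

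$$\omega_v=\mu_v<\lambda c_v=\tilde c_v\qquad\text{for light }v. \tag{25}$$

Define

$$\mathcal L_n(G)=\lambda|G_o|^2+\sum_{v\ne o}\omega_v(\delta_v\cdot G_{v^-}-\Delta_vf)^2+\sum_{v\ne o}\tilde c_v\ell_v^2|G_v-G_{v^-}|^2. \tag{26}$$

Regard the first term as $d$ observations with value zero. The set of full vertices grows with $n$, so (26) satisfies the assumptions of Section 4. We keep the notation $\mathcal Q_n$ and $G_n$. By (24), $\mathcal L_0(0)\le\|f\|_{L^2(\mu)}^2$.

**Lemma 11.** *Given a field $Z$, let $Z'$ vanish at full vertices and equal $Z$ elsewhere. Then*

$$\lambda|Z'_o|^2+\sum_{v\ne o}\min\{\mu_v,\lambda c_v\}(\delta_v\cdot Z'_{v^-})^2+\lambda\sum_{v\ne o}c_v\ell_v^2|Z'_v-Z'_{v^-}|^2\le C\mathcal Q_n[Z].$$

*Proof.* Every term either vanishes or occurs in $\mathcal Q_n[Z]$, except those from edges with exactly one full endpoint $v$. For such an edge it suffices to bound $\lambda c_v\ell_v^2|Z_v|^2$.

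All children and grandchildren of $v$ are heavy and lie within distance three of the other endpoint. For them, $\omega=\tilde c=\lambda c$. Choose grandchildren $v_+$ and $v_-$ in opposite corners of $Q_v$, according to the signs of the coordinates of $Z_v$. Then $Z_v\cdot(x_{v_+}-x_{v_-})\ge\ell_v|Z_v|$. For a grandchild $v''$ with parent $v'$,

$$Z_v\cdot(x_{v''}-x_v)=\delta_{v'}\cdot Z_v+\delta_{v''}\cdot Z_{v'}-\delta_{v''}\cdot(Z_{v'}-Z_v).$$

Thus $\lambda c_v\ell_v^2|Z_v|^2$ is at most a constant times the terms of $\mathcal Q_n[Z]$ belonging to these two generations. Each term is used boundedly often. □

Put $h_v=\min\{1,\mu_v/(\lambda c_v)\}$, so that $h_o=1$. Let $I_n$ be the shortest final segment of the path with $\sum_{v\in I_n}h_v\ge1$. The vertices of $I_n$ after the first have total $h$-weight less than one, so they are light. It follows that no vertex of $I_n$ is full. Also $I_{n+1}\subset I_n$. Define

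$$\Psi_n(Z)=\max_{v\in I_n}|Z_v\cdot(x-x_v)|.$$

**Lemma 12.** *For every field $Z$, $\mathbb E\Psi_n(Z)^2\le C\mathcal Q_n[Z]$.*

*Proof.* We have $\Psi_n(Z)=\Psi_n(Z')$. Put $z'_v=\delta_v\cdot Z'_{v^-}$ and

$$b_v=\frac1{\mu_v}\sum_{v'\text{ heavy child of }v}\mu_{v'}z'_{v'}.$$

Over the children of any vertex, $\sum\mu_vz'_v=0$. Hence $z'_v1_{\{v\text{ light}\}}+b_{v^-}$ is the conditionally centered version of $z'_v1_{\{v\text{ light}\}}$. These are the increments of a martingale starting at zero. By Doob's inequality and (25), its maximal absolute value $M^*$ satisfies

$$\mathbb E(M^*)^2\le4\sum_{v\text{ light}}\mu_v(z'_v)^2\le4\mathcal Q_n[Z].$$

For every $v\ne o$ on the path,

$$Z'_{v^-}\cdot(x-x_{v^-})-Z'_v\cdot(x-x_v)=z'_v-(Z'_v-Z'_{v^-})\cdot(x-x_v).$$

Sum this identity down to the leaf, where $x_v=x$. With $r_v=|b_{v^-}|+\ell_v|Z'_v-Z'_{v^-}|$, we get $\Psi_n(Z)\le2M^*+C\sum'r_v$. Here $\sum'$ runs over $I_n$ without its first vertex.

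These vertices are light and $\sum'h_v<1$. Therefore

$$\mathbb E\Big({\sum}'r_v\Big)^2\le\mathbb E\,{\sum}'\frac{r_v^2}{h_v}\le\lambda\sum_{v\ne o}c_vr_v^2.$$

Finally, $b_{v^-}^2$ is at most the sum of $(z'_{v'})^2$ over the heavy children $v'$ of $v^-$. Lemma 11 bounds the last expression by $C\mathcal Q_n[Z]$. □

**Lemma 13.** *There are random variables $\epsilon_n$ with $\mathbb E\epsilon_n^2\le C\lambda_n\|u_n\|_K^2$ such that*

$$|u_n(x)|\le f^*+\Psi_n(G_n)+\epsilon_n. \tag{27}$$

*Proof.* Let $u$ be an extension of $u_n$ with $\|u\|_{H^\tau}\le C\|u_n\|_K$, and put $\Lambda=\lambda\|u_n\|_K^2$.

*Step 1: affine approximation.* Write $e_v=e_{Q_v}$. We claim that

$$\sum_{v\ne o,\ v^-\text{ not void}}\tilde c_v\,e_{v^-}^2\le C\Lambda. \tag{28}$$

For the terms with $\tilde c_v=\lambda c_v/J$, apply (22) and Lemma 10(i) to each level separately. For the other terms, it suffices to prove sparseness of the cubes $Q=Q_v$ for which $v$ is not void and lies within distance four of a vertex that is not full.

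For each such cube there is a light word $v'$ within distance six of $v$. The cube $\tilde Q=\ell_{v'}(k_{v'}+[1,2]^d)$ lies in $CQ$ and has comparable size. Lightness gives $\mu(\tilde Q)\le C\lambda\ell_v^{-2\gamma}$. Hence every cube contained in $\tilde Q$ whose level exceeds $|v|$ by a sufficiently large constant is void.

Let $E_Q$ be the middle half of $\tilde Q$. If $E_Q$ met $E_{Q'}$ for a much smaller cube $Q'$ of the family, then $Q'$ would lie in $\tilde Q$ and be void. This is impossible. So the sets $E_Q$ have bounded overlap, and (28) follows.

For $v$ not void, let $P_v$ be a best affine approximation to $u$ on $Q_v$. For void $v$, put $P_v=P_{v^-}$. Let $\Gamma_v=\nabla P_v$. Then

$$\lambda|\Gamma_o|^2+\sum_{v\ne o}\tilde c_v\ell_v^2|\Gamma_v-\Gamma_{v^-}|^2+\sum_{v\ne o}\omega_v(\Delta_vu-\delta_v\cdot\Gamma_{v^-})^2\le C\Lambda. \tag{29}$$

Indeed, $|\Gamma_o|\le C\|u\|_\infty\le C\|u_n\|_K$, and $\Delta_vu-\delta_v\cdot\Gamma_{v^-}=\Delta_v(u-P_{v^-})$. If $v^-$ is not void, both summands belonging to $v$ are at most $C\tilde c_ve_{v^-}^2$. Below a first void vertex $v$, the affine function does not change. By orthogonality of martingale differences, all terms strictly below $v$ add up to at most $\mu_ve_{v^-}^2\le\tilde c_ve_{v^-}^2$. Thus (29) follows from (28).

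*Step 2: moments of the residual.* Put $R=f-u$ and

$$s_v=\int R\varphi_v\,d\mu,\qquad S_v=\int R(x)\varphi_v(x)(x-x_v)\,d\mu(x).$$

The normal equation for $u_n$ is $\int Rg\,d\mu=\lambda\langle u_n,g\rangle_K$. Apply it to the restriction to $X$ of

$$g=\sum_{v\in T}c_v^{-1}\varphi_v\,\big(s_v+\ell_v^{-2}S_v\cdot(x-x_v)\big).$$

Lemma 10(ii) then gives

$$\sum_{v\in T}\frac{s_v^2+\ell_v^{-2}|S_v|^2}{\lambda c_v}\le C\Lambda. \tag{30}$$

*Step 3: comparison with $G_n$.* For a field $Z$, write $z_v=\delta_v\cdot Z_{v^-}$ and $z'_v=\delta_v\cdot Z'_{v^-}$. Summing over the children $v$ of a vertex $v'$, we have

$$\sum_v\mu_v(\Delta_vR)\delta_v=\sum_vs_v\delta_v=S_{v'}-\sum_vS_v.$$

Since $S_v=0$ at leaves, summation by parts gives

$$\sum_{v\ne o}\mu_v(\Delta_vR)z'_v=Z'_o\cdot S_o+\sum_{v\ne o}(Z'_v-Z'_{v^-})\cdot S_v.$$

By (30) and Lemma 11, this is at most $C(\Lambda\mathcal Q_n[Z])^{1/2}$ in absolute value.

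For light $v$, we have $\omega_vz_v=\mu_vz'_v$. For heavy $v$,

$$|\omega_vz_v-\mu_vz'_v|\le\mu_v\Big(\frac{\omega_v}{\lambda c_v}\Big)^{1/2}|z_v|.$$

To see this, note that $z'_v=0$ if $v^-$ is full, while $z'_v=z_v$ and $\omega_v=\lambda c_v$ otherwise. Also $\mu_v|\Delta_vR|\le|s_v|+|s_{v^-}|$. A second application of (30) therefore yields

$$\Big|\sum_{v\ne o}\omega_v(\Delta_vR)z_v\Big|\le C(\Lambda\mathcal Q_n[Z])^{1/2}. \tag{31}$$

Since $\Delta_vf=\Delta_vR+\Delta_vu$, estimates (29) and (31) bound the derivative of $\mathcal L_n$ at $\Gamma$ in the direction $Z$ by $C(\Lambda\mathcal Q_n[Z])^{1/2}$. That derivative equals $2\langle\mathcal Q_n(\Gamma-G_n),Z\rangle$. Hence

$$\mathcal Q_n[\Gamma-G_n]\le C\Lambda. \tag{32}$$

*Step 4: the value at $x$.* Choose $v\in I_n$ minimizing $|\langle R\rangle_v|$. Let $v^*$ be the last vertex of the path, up to and including $v$, that is not void. Then

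$$|u(x)|\le|\langle f\rangle_v|+|\Gamma_v\cdot(x-x_v)|+|\langle R\rangle_v|+2e_{v^*}.$$

So (27) holds with $\epsilon_n=\Psi_n(\Gamma-G_n)+|\langle R\rangle_v|+2e_{v^*}$.

The first term has second moment at most $C\Lambda$, by Lemma 12 and (32). For the second, $\sum_{I_n}h_{v'}\ge1$ and (30) give

$$\mathbb E\langle R\rangle_v^2\le\sum_{v'\in T}\mu_{v'}h_{v'}\langle R\rangle_{v'}^2\le\sum_{v'\in T}\frac{s_{v'}^2}{\lambda c_{v'}}\le C\Lambda.$$

For the third, the successor of $v^*$ on the path is either void or a later vertex of $I_n$. In both cases it is light. Thus (25) and (28) give $\mathbb Ee_{v^*}^2\le C\Lambda$. □

### 5.3. The maximal inequality

*Proof of Proposition 9.* The experiment has finitely many outcomes $j$. For each outcome, choose $t_j$ and $w_j\in I_{t_j}$ attaining $\max_n\Psi_n(G_n)$, and put $\xi_j=\mathbb P(j)^{1/2}(x-x_{w_j})$.

If $t_j\ge n$, then $w_j\in I_n$. Lemma 12 therefore verifies (8), up to a constant factor. Theorem 5 gives

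$$\mathbb E\max_n\Psi_n(G_n)^2\le C\mathcal L_0(0)\le C\|f\|_{L^2(\mu)}^2.$$

Since $\sum_n\lambda_n\sigma/(\sigma+\lambda_n)^2$ is bounded uniformly in $\sigma>0$, the spectral theorem gives $\sum_n\lambda_n\|u_n\|_K^2\le C\|f\|_{L^2(\mu)}^2$. The proposition now follows from (24), (27) and $\max_n\epsilon_n^2\le\sum_n\epsilon_n^2$. □

*Proof of Theorem 2.* Apply Proposition 9 to the empirical measures of an independent sample from $\rho_X$, with $f=f_\rho$. By the strong law in Hilbert space, the empirical ridge solutions converge uniformly to $f_{\lambda_n}$ for each fixed $n$. Passing to the limit, and then letting $N\to\infty$, gives $\|\sup_{n\ge0}|f_{\lambda_n}|\|_\rho\le C\|f_\rho\|_\rho$. Since $\|f_\lambda\|_\infty\le\kappa\|f_\rho\|_\rho$ for $\lambda\ge1$, we may include all $n\in\mathbb Z$.

We pass to all $\lambda$ and $\alpha$ by the square function comparison of [10]. For $\lambda_{n+1}\le\lambda\le\lambda_n$,

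$$|f_{\lambda,\alpha}-f_{\lambda_n}|^2\le2|f_{\lambda_n,\alpha}-f_{\lambda_n}|^2+2\int_{\lambda_{n+1}}^{\lambda_n}|t\,\partial_tf_{t,\alpha}|^2\frac{dt}t. \tag{33}$$

At an eigenvalue $\sigma$ of $L_K$, the multipliers of $f_{t,\alpha}-f_t$ and $t\,\partial_tf_{t,\alpha}$ are bounded by $C_\alpha\min\{\sigma/t,t/\sigma\}^{\min\{\alpha,1\}}$. Hence the right side of (33), summed over $n$ and integrated, is at most $C_\alpha\|f_\rho\|_\rho^2$. This proves (3).

The space $\mathscr H_K$ is dense in $C(X)$, so $L_K$ is injective on $L^2_{\rho_X}$. Finite combinations of eigenfunctions with positive eigenvalues are therefore dense, and for them the convergence is immediate. Applying (3) to the difference between $f_\rho$ and such a combination shows that $\limsup_{\lambda\to0}|f_{\lambda,\alpha}-f_\rho|$ has arbitrarily small norm. □

## 6. Sample Error

We use the following form of the operator Bernstein inequality; see [15, Proposition 8].

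**Lemma 14.** *There are absolute constants $C,c>0$ such that, for $0<s\le\|\Sigma\|$, the inequality $\Sigma_m+s\ge\frac12(\Sigma+s)$ fails with probability at most $C(\kappa/s)\exp(-cms/\kappa)$.*

**Proposition 15.** *Let $\mathbb Ey^2<\infty$ and $0<\vartheta<1$. With probability one, the sample error in (6) satisfies $\mathscr S_m(x)\to0$ for $\rho_X$-almost every $x$.*

*Proof.* Here constants may depend on $\kappa$ and $\mathbb Ey^2$. Let $M$ be a large power of two, consider $M\le m\le2M$, and put $s_0=(2M)^{-\vartheta}$. Let $\Omega_m$ be the event that the inequality in Lemma 14 holds for $s_0$. On this event it also holds for every $s\ge s_0$. Let $\Omega^M$ be the intersection of these events. By the Borel–Cantelli lemma, almost surely $\Omega^M$ occurs for all large $M$.

Fix $s=2^is_0\le1$ with $i\ge0$, and a complex number $t$ on the circle $|t-3s/2|=s$. On the complexification of $\mathscr H_K$, write $\|g\|_\pm=\|(\Sigma+s)^{\pm1/2}g\|_K$. Then $\|g\|_\rho\le\|g\|_+$ and $\|g\|_-\le s^{-1/2}\|g\|_K$. Since $\operatorname{Re}t\ge s/2$, on $\Omega_m$ we have

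$$\|(\Sigma_m+t)^{-1}g\|_+\le4\|g\|_-. \tag{34}$$

Put $\zeta_i(g)=(y_i-g(x_i))K_{x_i}-tg$. For every $g$,

$$\hat f_{m,t}-g=\frac1m(\Sigma_m+t)^{-1}\sum_{i\le m}\zeta_i(g). \tag{35}$$

For fixed $g$, the mean of $\zeta_i(g)$ is $(\Sigma+t)(f_t-g)$. Since $\|f_t\|_\rho\le\|f_\rho\|_\rho$,

$$\|\mathbb E\zeta_i(g)\|_-\le3\|g-f_t\|_+,\qquad\mathbb E\|\zeta_i(g)-\mathbb E\zeta_i(g)\|_-^2\le\frac Cs\big(1+\|g-f_t\|_+^2\big). \tag{36}$$

Taking $g=f_t$ in (34)–(36) gives

$$\mathbb E\,1_{\Omega_m}\|\hat f_{m,t}-f_t\|_+^2\le\frac C{Ms}. \tag{37}$$

Next use (35) at sample size $m+k\le2M$, with $g=\hat f_{m,t}$. The first $m$ summands add up to zero. Condition on the first $m$ observations, and use (34), (36) and (37). This gives

$$\mathbb E\,1_{\Omega^M}\|\hat f_{m+k,t}-\hat f_{m,t}\|_\rho^2\le\frac C{M^2}\Big(\frac{k^2}{Ms}+\frac ks\Big)\le\frac{Ck}{M^2s}. \tag{38}$$

We now chain as in the Rademacher–Menshov inequality. Each difference $\hat f_{m,t}-\hat f_{M,t}$ is a sum of increments over dyadic blocks, with at most one block of each length. By (38), the expected squared norms of all increments of one length add up to at most $C/(Ms)$. Together with (37), this yields

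$$\mathbb E\,1_{\Omega^M}\Big\|\max_{M\le m\le2M}|\hat f_{m,t}-f_t|\Big\|_\rho^2\le\frac{C\log^2M}{Ms}.$$

The function $t\mapsto\hat f_{m,t}(x)-f_t(x)$ is holomorphic for $\operatorname{Re}t>0$. By Cauchy's formula, the same bound holds with a supremum over real $t\in[s,2s]$ inside the norm. Summing over $s$, we obtain

$$\mathbb E\,1_{\Omega^M}\Big\|\max_{M\le m\le2M}\mathscr S_m\Big\|_\rho^2\le CM^{\vartheta-1}\log^2M.$$

This is summable over powers of two. Fubini's theorem completes the proof. □

## 7. Total Error

It remains to check that the ridge parameter in (5) falls in the range covered by Proposition 15.

*Proof of Theorem 3.* Choose $\vartheta$ with $\theta\max\{1,2/p\}<\vartheta<1$, and write $R_m=\|f_{\mathbf z,\lambda_m}\|_K$. Comparison with the zero function and the strong law show that $\lambda_mR_m^p$ is almost surely bounded.

Fix $\eta>0$ and consider the indices with $R_m\ge\eta$. For them, the parameter $t_m$ in (5) lies between positive constant multiples of $\lambda_m$ and $\lambda_m^{2/p}$. Hence $t_m\to0$ and eventually $t_m\ge m^{-\vartheta}$. By (6), Theorem 2 and Proposition 15, the limit (4) holds along these indices. The exceptional set does not depend on $\eta$.

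If $f_\rho=0$ almost everywhere, the remaining indices satisfy $\|f_{\mathbf z,\lambda_m}\|_\infty\le\sqrt\kappa\,\eta$. Letting $\eta\to0$ proves (4).

Otherwise, density provides $g\in\mathscr H_K$ with $\mathbb E(g(x)-y)^2<\mathbb Ey^2$. The objective in (1) at $g$ converges almost surely to $\mathbb E(g(x)-y)^2$. Along a subsequence with $R_m\to0$, the minimal objective would have lower limit at least $\mathbb Ey^2$, a contradiction. Thus $\liminf R_m>0$, and (4) follows. □

*Remark 16.* The rates in [1, 2, 7] rest on a source or approximation condition. Theorem 3 assumes neither and gives no rate.

Admissibility, beyond the Sobolev structure, is used only in Lemma 10(i), where local affine approximation must be accurate enough. For $\tau>2$ on a set with interior points, higher derivatives would enter (26) with different edge weights, and the retraction argument in Lemma 6 would no longer apply. We do not settle that case, which includes all Sobolev kernels on full-dimensional sets when $d\ge4$.
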